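\documentclass{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{tikz}
\usepackage[a4paper,margin=1.4in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}

\newcommand{\Election}{\mathcal{E}}
\newcommand{\CHGR}{\ensuremath{\operatorname{CHGR}}}
\newcommand{\WC}{\textsc{Window-Cover}}
\newcommand{\VC}{\textsc{Vertex-Cover}}
\newcommand{\newpar}[1]{\par\smallskip\noindent\emph{#1}\ }

\newenvironment{computationalproblem}[1]{%
  \par\medskip\noindent{\scshape #1}\par
  \begin{list}{}{\setlength{\leftmargin}{2.2cm}%
  \setlength{\labelwidth}{1.95cm}\setlength{\labelsep}{0.25cm}}}%
  {\end{list}\medskip}

\begin{document}

\title[Hardness of Edge-Expansion on Voter-Interval Profiles]{Interlacing Committees with Edge-Expansion:\\ A Short Proof of Voter-Interval Hardness}
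\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In the interlacing model of approval elections, a committee links every two voters who approve a common member. Bielous and Meir proposed to score a committee by the edge-expansion of the resulting graph. They proved that maximizing this score over committees of a given size is NP-hard on voter-interval profiles, even when the candidate supports are nonempty, distinct and not nested. We give a short, self-contained proof of this theorem under the same restrictions. We reduce \VC{} to choosing positions in a weighted sequence so that every window of a given length receives enough weight, and we express the window constraints as cuts using two kinds of candidates.
\end{abstract}

\keywords{Computational Social Choice, Approval-Based Committee Voting, Edge Expansion, Voter-Interval Preferences, NP-hardness}

\maketitle

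\section{Introduction}

An elected body may represent every group in a polarized society and still give those groups no representatives in common. The \emph{interlacing} model of Dong et al.~\cite{dong} makes this concern precise. A committee links two voters when both approve one of its members, and it is judged by how well these links hold the electorate together. Dong et al.\ count the pairs of voters joined by an edge (PAIRS) or by a path (CONS). Both objectives are NP-hard to maximize in general, and both become tractable when voters and candidates are intervals on a line.

Bielous and Meir~\cite{bm} observed that neither count detects bottlenecks, and proposed to maximize the \emph{edge-expansion} of the voter graph, an objective they call \CHGR. Their main complexity result \cite[Theorem~12]{bm} is that this objective stays NP-hard on voter-interval profiles, even when no candidate's support contains another's.

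Their proof is a long reduction from unary \textsc{3-Partition}. It uses scaffold, calibration, anchor, weighting and alternative candidates, placed according to a hierarchy of numerical scales. The analysis evaluates an idealized copy of the construction and then bounds the errors caused by perturbing it. In this paper we prove the same theorem with a uniform construction, in which the relevant cuts can be counted exactly in a few lines.

\subsection{Related work}

\newpar{Interlacing.}
The proof in~\cite{bm} is the only earlier proof of the theorem that we know of, and we keep its outer frame. We take from it the large head and tail cliques, the threshold $1/Q$ that turns expansion into one integer bound on boundaries, and the case distinction on how a cut meets the two cliques. The ideas of forcing a candidate through the edges that it alone creates, and of passing choices monotonically from phase to phase, also appear there. On the algorithmic side, Neoh et al.~\cite{neoh} extend the tractability of PAIRS and CONS on interval profiles to participatory budgeting.

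\newpar{Packing and covering with intervals.}
Our intermediate problem is a covering counterpart of unsplittable flow on a path, with unit costs and intervals of equal length. The packing problem is NP-hard for unit profits and proper intervals~\cite{dps}, and strongly NP-hard in general~\cite{cwmx,bsw}. Zhou et al.~\cite{zhou} and Alimi et al.~\cite{alimi} prove that partial interval multicover is NP-hard for intervals of equal length; the former also encode choices as positions in a sequence, tested by runs of consecutive positions. We prove the hardness that we need directly. To do so we repeat a list of tests until a monotone quantity must stop changing, a device we borrow from Lokshtanov, Marx and Saurabh~\cite{lms}.

\subsection{Our contribution}
We prove \cite[Theorem~12]{bm} in full, using no outside result except the NP-hardness of \VC{}~\cite{karp}. Two observations account for the simplification.

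First, sliding windows with \emph{one common demand} already express \VC{}. Since all tested cuts need the same boundary, nothing has to be calibrated.

Second, the edges that our fixed candidates place between blocks of voters decompose into edge-disjoint paths running from left to right. These paths give the exact boundary of each tested cut, and they bound from below every other cut that separates the two ends. This one decomposition replaces the neutral-phase calculation, the perturbation estimates and the exchange argument for non-prefix cuts in~\cite{bm}.

\section{Preliminaries}

\newpar{Approval-Based Multiwinner Voting.}
Write $[r]=\{1,\dots,r\}$. An \emph{election} $\Election=(M,N,A,k)$ has a candidate set $M$, a set $N$ of $n$ voters, an explicitly listed ballot $A_v\subseteq M$ for each voter $v$, and a committee size $k$. A \emph{committee} is a set of exactly $k$ candidates. The \emph{support} of a candidate is the set of voters who approve it.

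\subsection{Interlacing Committees and Expansion}
For any $C\subseteq M$, the \emph{committee graph} $G_C$ is the simple graph on $N$ in which distinct voters $u,v$ are adjacent when $A_u\cap A_v\cap C\neq\emptyset$. The \emph{boundary} $\partial_C(S)$ of $S\subseteq N$ consists of the edges of $G_C$ with exactly one endpoint in $S$. The score of $C$ is the edge-expansion of $G_C$:
\[
  \CHGR(C,\Election)=\min_{S\subseteq N,\ 1\le |S|\le n/2}\frac{|\partial_C(S)|}{|S|}.
\]
We say that $S$ \emph{splits} a set $K$ if it contains some but not all of $K$. If $S$ splits a clique $K$, then at least $|K|-1$ edges inside $K$ belong to its boundary.

\subsection{Spatial Preferences}
An election is \emph{voter-interval} (VI) if its voters can be ordered so that each support consists of consecutive voters. The family of supports is \emph{proper} if no support is strictly contained in another.

\section{Hardness on Voter-Interval Profiles}

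\begin{theorem}[VI hardness; Bielous and Meir~\cite{bm}]
\label{thm:main}
It is NP-hard to decide, given a VI election $\Election=(M,N,A,k)$ and a rational $\rho>0$, whether some $C\subseteq M$ with $|C|=k$ satisfies $\CHGR(C,\Election)\ge\rho$. This remains true if the supports are required to be nonempty and pairwise distinct and to form a proper family.
\end{theorem}

\newpar{Reduction overview.}
We arrange voters in equal blocks along a line. Fixed candidates join all blocks at distance less than $q$, and optional candidate $j$ adds $w_j$ edges between blocks $j$ and $j+q$. The cut after block $t$ therefore has a fixed number of edges, plus the selected weight among $w_{t-q+1},\dots,w_t$. We first show that it is hard to make all these window sums large, and then build the election.

\subsection{The Window Problem}

\begin{computationalproblem}{Window-Cover}
\item[\textbf{Input:}] Positive integers $w_1,\dots,w_r$ (weights), $\tau$ (demand), $q$ (window length) and $s$, all in unary, with $2\le q\le r$ and $s\le r$.
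\item[\textbf{Question:}] Is there a set $Z\subseteq[r]$ of exactly $s$ positions such that
\[
  W_t(Z):=\sum_{j\in Z,\ t-q<j\le t}w_j\ \ge\ \tau\qquad\text{for all } q\le t\le r\,?
\]
\end{computationalproblem}

\begin{example}[Running example]
Let $w=(2,1,2)$ and $\tau=q=s=2$. The windows are $\{1,2\}$ and $\{2,3\}$. The set $\{1,3\}$ is a solution, while $\{1,2\}$ gives the second window only weight $1$.
\end{example}

\begin{lemma}
\label{lem:window}
\WC{} is NP-hard.
\end{lemma}

\begin{proof}
Consider a graph with vertex set $[q]$ and edges $e_1,\dots,e_m$, where $m\ge1$, and an integer $\kappa\in[q]$. It is NP-hard to decide whether some set of $\kappa$ vertices meets every edge~\cite{karp}. Call the list of vertex sets
\[
  e_1,\ [q],\ e_2,\ [q],\ \dots,\ e_m,\ [q]
\]
a \emph{sweep}, and let $D_1,\dots,D_R$ be the concatenation of $q^2$ sweeps. Note that each $D_p\cap D_{p+1}$ is an edge.

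We use $r=qR$ positions, divided into $R$ \emph{phases} of length $q$. Position $(p-1)q+i$ is the \emph{copy} of vertex $i$ in phase $p$. It is \emph{heavy}, with weight $\kappa+1$, if $i\in D_p$, and it has weight $\kappa$ otherwise. Set $\tau=\kappa^2+1$ and $s=\kappa R$. All these numbers are polynomially bounded. A window with fewer than $\kappa$ chosen positions fails the demand, since $(\kappa-1)(\kappa+1)<\tau$. A window with exactly $\kappa$ chosen positions meets the demand if and only if one of them is heavy.

Given a vertex cover $X$ of size $\kappa$, choose all $s$ copies of its vertices. Every window contains one copy of each vertex, hence $\kappa$ chosen positions, and it lies within two consecutive phases $p,p+1$. Some vertex of $X$ belongs to the edge $D_p\cap D_{p+1}$, and its copy in the window is heavy. So every window meets the demand.

Conversely, let $Z$ be a solution, and let $X_p$ be the set of vertices whose copies in phase $p$ are chosen. Each phase is a window and $|Z|=\kappa R$, so $|X_p|=\kappa$ and $X_p$ meets $D_p$ for every $p$. For $p<R$ and $i\in[q]$, the window ending at $pq+i$ has $\kappa-|X_p\cap[i]|+|X_{p+1}\cap[i]|$ chosen positions. Hence
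\[
  |X_{p+1}\cap[i]|\ \ge\ |X_p\cap[i]|.
\]
These prefix counts determine the set, so their sum $\sum_{i=1}^q|X_p\cap[i]|$ strictly increases whenever $X_p$ changes. The sum lies in $[q^2]$, so there are fewer than $q^2$ changes. Thus $X_p$ is constant throughout some sweep, and this set of $\kappa$ vertices meets every edge.
\end{proof}

\subsection{Construction}

Given an instance of \WC{}, put
\[
  B=1+\tau+\sum_{j=1}^r w_j,\qquad L=\binom q2B^2,\qquad T=L+\tau,\qquad Q=(r+q)B.
\]

\newpar{Voters.}
From left to right, there are $(T-1)Q$ \emph{left padding} voters, then \emph{blocks} $U_1,\dots,U_{r+q}$ of $B$ voters each, and then $TQ$ \emph{right padding} voters. Thus $n=2TQ$.

\newpar{Candidates.}
There are two kinds, shown in Figure~\ref{fig:construction}.
\begin{itemize}
\item For $j\in[r+1]$, the \emph{fixed} candidate $f_j$ is approved by $U_j\cup\dots\cup U_{j+q-1}$. In addition, the left padding approves $f_1$ and the right padding approves $f_{r+1}$.
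\item For $j\in[r]$, the \emph{optional} candidate $c_j$ is approved by the interval that starts at the last voter of $U_j$ and ends at the $w_j$-th voter of $U_{j+q}$.
\end{itemize}
We call the supports of $f_1$ and $f_{r+1}$ the \emph{head} and the \emph{tail}; they are disjoint because $q\le r$. Finally, set
\[
  k=r+1+s,\qquad \rho=1/Q.
\]

Every support is a nonempty interval. Since $1\le w_j<B$, the left endpoints and the right endpoints both increase strictly along the order
\begin{equation}
\label{eq:order}
  f_1,\ c_1,\ f_2,\ c_2,\ \dots,\ c_r,\ f_{r+1}.
\end{equation}
So the election $\Election$ satisfies all the restrictions in Theorem~\ref{thm:main}.

\begin{figure}[t]
\centering
\begin{tikzpicture}[x=0.55cm,y=0.55cm]
  \foreach \blk/\lab in {0/{j},1/{j+1},2/{j+2},3/{j+3}}{
    \draw[rounded corners] (5*\blk+0.6,-0.4) rectangle (5*\blk+4.4,0.4);
    \foreach \vtr in {1,2,3,4}{\fill (5*\blk+\vtr,0) circle (1.6pt);}
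    \node at (5*\blk+2.5,-0.95) {$U_{\lab}$};
  }
  \draw (4,0) to[bend left=24] (16,0);
  \draw (4,0) to[bend left=32] (17,0);
  \draw[|-|,thick] (1,-1.9) node[left] {$f_j$} -- (14,-1.9);
  \draw[|-|,thick,dashed] (4,-2.7) node[left] {$c_j$} -- (17,-2.7);
  \draw[|-|,thick] (6,-3.5) node[left] {$f_{j+1}$} -- (19,-3.5);
\end{tikzpicture}
\caption{Three consecutive candidates, drawn schematically for $q=3$ and $w_j=2$. The arcs are the only edges that $c_j$ adds to those of the fixed candidates.}
\label{fig:construction}
\end{figure}

\subsection{Paths and Prefix Cuts}

For $Z\subseteq[r]$, let $C_Z=\{f_1,\dots,f_{r+1}\}\cup\{c_j: j\in Z\}$. A \emph{backbone edge} is a pair of voters from blocks $U_i$ and $U_{i+d}$ with $1\le d<q$. The fixed candidates create every backbone edge and make every block a clique.

\begin{lemma}[Path decomposition]
\label{lem:paths}
The backbone edges can be partitioned into $L$ paths, each of which starts in the head, moves only to the right, and ends in the tail.
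\end{lemma}

\begin{proof}
Choose $d\in[q-1]$, $i\in[d]$ and $(a,b)\in[B]^2$. Visit the blocks $U_i,U_{i+d},U_{i+2d},\dots$ for as long as they exist, using their $a$-th and $b$-th voters alternately. This path starts in the head because $i<q$. It ends in the tail because its last block has index greater than $r+q-d>r$. The blocks of a backbone edge determine $d$ and $i$, and its endpoints then determine $(a,b)$, so the edge lies on exactly one path. The number of paths is $\sum_{d=1}^{q-1}dB^2=L$.
\end{proof}

For $q\le t\le r$, let the prefix $P_t$ consist of the left padding and $U_1,\dots,U_t$. It contains the head and is disjoint from the tail.

\begin{lemma}[Prefix boundary]
\label{lem:prefix}
For all $Z\subseteq[r]$ and $q\le t\le r$,
\[
  |\partial_{C_Z}(P_t)|=L+W_t(Z).
\]
\end{lemma}

\begin{proof}
An edge at a padding voter lies inside the head or the tail, so it does not cross the cut. Neither does an edge inside a block. Exactly $L$ backbone edges cross, one from each path of Lemma~\ref{lem:paths}. All remaining edges join blocks at distance at least $q$. They are the $w_j$ edges that $c_j$ creates between $U_j$ and $U_{j+q}$, for each $j\in Z$, and these cross exactly when $j\le t<j+q$.
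\end{proof}

\newpar{Running example (continued).}
Here $B=8$, $L=64$, $T=66$ and $Q=40$, and $P_3$ has $2624$ voters. Its boundary has $66$ edges for $Z=\{1,3\}$ and $65$ edges for $Z=\{1,2\}$. The threshold separates the two, as $65/2624<1/40<66/2624$.

\subsection{Soundness}

\begin{lemma}
\label{lem:sound}
If $|C|=k$ and $\CHGR(C,\Election)\ge1/Q$, then $C=C_Z$ for a solution $Z$ of the \WC{} instance.
\end{lemma}

\begin{proof}
We have $(T-1)Q<|P_t|\le TQ=n/2$, so $|\partial_C(P_t)|\ge|P_t|/Q>T-1$. By integrality,
\begin{equation}
\label{eq:T}
  |\partial_C(P_t)|\ge T\qquad\text{for all }q\le t\le r.
\end{equation}

The committee contains $f_1$ and $f_{r+1}$, since otherwise a padding voter is isolated. Suppose that it omits $f_j$ for some $2\le j\le r$. In the order~\eqref{eq:order}, the first $B-1$ voters of $U_j$ approve no candidate after $f_j$, and the last voter of $U_{j+q-1}$ approves none before $f_j$. The $B-1$ backbone edges joining the former voters to the latter are therefore missing from $G_C$. They all cross $P_t$ for $t=\max\{j,q\}$, because $j\le t<j+q-1$. Applying Lemma~\ref{lem:prefix} to the full candidate set $C_{[r]}\supseteq C$ gives
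\[
  |\partial_C(P_t)|\le L+W_t([r])-(B-1)<L,
\]
which contradicts~\eqref{eq:T}.

Hence $C=C_Z$ for some $Z$ of size $k-(r+1)=s$. By~\eqref{eq:T} and Lemma~\ref{lem:prefix}, $W_t(Z)\ge T-L=\tau$ for all $q\le t\le r$.
\end{proof}

\subsection{Completeness}

\begin{lemma}
\label{lem:complete}
If $Z$ is a solution of the \WC{} instance, then $C=C_Z$ has size $k$ and $\CHGR(C,\Election)\ge1/Q$.
\end{lemma}

\begin{proof}
Clearly $|C|=r+1+s=k$. Let $1\le|S|\le n/2=TQ$. We must show $|\partial_C(S)|\ge|S|/Q$, for which $|\partial_C(S)|\ge T$ is enough.

The head and the tail are cliques with more than $T$ voters each, so we are done if $S$ splits either. Assume that it splits neither. Then $S$ is disjoint from the tail, which has more than $n/2$ voters. If $S$ is also disjoint from the head, it lies within the blocks, so $|S|\le Q$. The graph $G_C$ is connected, since the supports of $f_1,\dots,f_{r+1}$ cover all voters and consecutive ones overlap. Thus $|\partial_C(S)|\ge1\ge|S|/Q$.

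It remains to treat a set $S$ that contains the head and is disjoint from the tail. Each path of Lemma~\ref{lem:paths} leaves $S$. This gives $L$ distinct backbone edges whose \emph{left} endpoint is in $S$ and whose right endpoint is not. There are three cases.
\begin{enumerate}
\item $S$ splits a block. Then at least $B-1\ge\tau$ further boundary edges lie inside that block.
\item Some block $U_i$ is disjoint from $S$ while $U_{i+1}\subseteq S$. The $B^2\ge\tau$ edges between these blocks are boundary edges. They have not been counted, since their left endpoints are outside $S$.
\item Neither of these holds. Then $S=P_t$ for some $q\le t\le r$, and Lemma~\ref{lem:prefix} gives $|\partial_C(S)|=L+W_t(Z)$, where $W_t(Z)\ge\tau$.
\end{enumerate}
In each case $|\partial_C(S)|\ge L+\tau=T$.
\end{proof}

\subsection{Polynomiality}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the unary \WC{} instance has length $\ell$, then $r$, $q$ and $B$ are $O(\ell)$. The election has $2r+1$ candidates and $2TQ=O(\ell^6)$ voters, so its ballots can be written down in polynomial time. By Lemmas~\ref{lem:sound} and~\ref{lem:complete}, it has a committee of score at least $\rho$ if and only if the instance has a solution. The theorem follows from Lemma~\ref{lem:window}.
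\end{proof}

\section{Discussion}

The proof shows why an ordering of the voters does not make \CHGR{} easy. Many intervals may pass over the same cut, and each contributes its own number of edges. Comparing neighboring cuts carries a whole subset from one phase to the next, and two different weights suffice to test that subset along the way.

As with any proper family of intervals, each ballot in our elections is itself an interval of candidates, here in the order~\eqref{eq:order}. The hard instances are therefore candidate-interval as well as voter-interval.

The committee size in the reduction grows with the input. This is unavoidable unless $\mathrm{P}=\mathrm{NP}$, since Bielous and Meir~\cite{bm} solve the problem in polynomial time for every fixed $k$. Also, the reduction distinguishes a boundary of $T$ edges from one of $T-1$, so it does not establish hardness of approximation within a constant factor. We leave the approximability of \CHGR{} on VI profiles open.

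\end{document}
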